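\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\Inf}{\mathbb{I}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}

\begin{document}

\title{A Short Proof that the Erd\H{o}s Discrepancy Thresholds Are Finite}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Erd\H{o}s conjectured that every infinite $\pm1$ sequence, and in particular
every completely multiplicative one, has unbounded sums along homogeneous
arithmetic progressions. For completely multiplicative sequences, SAT
computations showed that the discrepancy must exceed $3$ from length
$127{,}646$ on, and no earlier. Tao later proved the whole conjecture, using
deep results on multiplicative functions in short intervals. In this paper, we
give a short proof that, for every $C$, all sufficiently long $\pm1$ sequences
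have discrepancy greater than $C$. The proof needs no computation, and its only
inputs on primes are classical theorems of Euler, Chebyshev and Dirichlet. It
does not recover the number $127{,}646$: for $C=3$, we prove only that the
threshold is finite and at least $820$.
\end{abstract}

\section{Introduction}
\label{introduction}
Discrepancy theory asks how evenly a two-coloring can split all the sets of a
given family at once. When the sets are the homogeneous arithmetic progressions
(HAPs) $\{d,2d,\dots,md\}$, the imbalance of a $\pm1$ sequence $x$ is measured by
\[
disc(x)=\sup_{m,d}\Big|\sum_{i=1}^m x_{id}\Big|,
\]
where $md$ may not exceed the length of $x$. A completely multiplicative
sequence (CMS) is a $\pm1$ sequence with $x_{ab}=x_ax_b$ whenever $x_{ab}$ is
defined. Erd\H{o}s \cite{erdos} proposed the following two statements.

\begin{conjecture}\label{conj1}
Every infinite $\pm1$ sequence $x$ has $disc(x)=\infty$.
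\end{conjecture}

\begin{conjecture}\label{conj2}
Every infinite CMS $x$ has $disc(x)=\infty$.
\end{conjecture}

Following \cite{lebras}, let $\mathcal{E}_1(C)$ be the least length at which
all $\pm1$ sequences have discrepancy greater than $C$, and let
$\mathcal{E}_2(C)$ be the corresponding threshold for CMSs. Le Bras, Gomes and
Selman \cite{lebras} and, separately, Konev and Lisitsa \cite{konev} settled the
case $C=3$ of Conjecture~\ref{conj2} by computing $\mathcal{E}_2(3)=127{,}646$.
Their unsatisfiability certificates occupy 335GB and about 2GB respectively.

Tao \cite{tao} then proved both conjectures, even for sequences of unit vectors
in a Hilbert space; see \cite{sound} for a simplified account. His proof first
reduces the problem to random multiplicative functions. It next applies the
logarithmically averaged Elliott theorem \cite{taoelliott}, which rests on the
work of Matom\"aki, Radziwi\l\l\ and Tao on short intervals \cite{mr,mrt}.
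Finally, it analyzes the functions that resemble twisted Dirichlet characters.

In this paper, we prove that for every integer $C\ge1$,
\[
(9^{C+1}-1)/8\ \le\ \mathcal{E}_2(C)\ \le\ \mathcal{E}_1(C)\ <\ \infty .
\]
These inequalities are known, and our contribution is a simpler proof of the
last one. It dispenses with the reduction to multiplicative functions, the
short-interval theorems and the analysis of twisted characters.
\emph{It falls short of the full theorem of \cite{lebras,konev}.} It gives their
conclusion that CMSs of discrepancy at most $3$ have bounded length, and does so
for every $C$ and without multiplicativity. However, it proves neither
$\mathcal{E}_2(3)\le127{,}646$ nor $\mathcal{E}_2(3)\ge127{,}646$.

Several ideas come from earlier work. The random dilation in
Lemma~\ref{model} is from the Polymath5 project (see \cite[Sect.~2]{tao}), and
limits of logarithmic averages are used in a similar way in \cite{fh,tt}.
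Inequality \eqref{bessel} is a form of Elliott's dual Tur\'an--Kubilius
inequality \cite{elliott}, and its use at irrational frequencies follows a
standard proof of Daboussi's theorem. Inequality \eqref{triangle} is a
quantitative counterpart of the divisibility of the spectrum found by
Frantzikinakis, Lema\'nczyk and de la Rue \cite[Thm.~2.1, Cor.~2.3]{flr}.
Lemma~\ref{entropy} is Tao's entropy decrement argument \cite{taoelliott}, run
one prime at a time with Pinsker's inequality as in McNamara \cite{mcnamara}.
Lemma~\ref{wiener} is a case of Wiener's lemma along the primes \cite{cef},
which is usually derived from Vinogradov's exponential sum estimates. To our
knowledge, the new steps are the exclusion of rational atoms in
Lemma~\ref{noatoms}, which makes the short-interval theorems unnecessary, and
the derivation of Lemma~\ref{wiener} from Chebyshev's bound. All five lemmas are
proved in full.

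The next section turns a sequence of bounded discrepancy into a stationary
random sequence with bounded sums. Section~\ref{atoms} shows that its spectral
measure has no atoms. Section~\ref{dilations} gives two estimates for its
correlations at prime multiples of a fixed distance. In Section~\ref{results},
these estimates force its terms to be uncorrelated, which is incompatible with
bounded sums.

\section{Problem Formulation}
\label{formulation}
In this section, we list the classical facts that we use and then restate the
problem in probabilistic terms.

The letter $p$ always denotes a prime, and logarithms are natural. We write
$\T=\mathbb{R}/\Z$, $e(\theta)=\exp(2\pi\mathrm{i}\theta)$ and $t_+=\max(t,0)$.
The von Mangoldt function $\Lambda$ equals $\log p$ at $p,p^2,\dots$ and $0$
elsewhere, so that $\sum_{d\mid n}\Lambda(d)=\log n$. We need three facts about
primes \cite{apostol}:
\begin{itemize}
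\item (Euler) $\sum_{p\le z}1/p\ge\log\log z-O(1)$ as $z\to\infty$.
\item (Chebyshev) There is a constant $\kappa$ with
$\sum_{d\le z}\Lambda(d)\le\kappa z$ for all $z>0$.
\item (Dirichlet) If $\gcd(a,q)=1$, then $\sum_{p\equiv a\bmod q}1/p=\infty$.
\end{itemize}
We also use the basic properties of Shannon entropy $\Ent$ and mutual
information $\Inf$, including Pinsker's inequality \cite{cover} in the following
form. If $U,V$ take finitely many values, $V'$ has the law of $V$ and is
independent of $U$, and $\varphi$ takes values in $[-1,1]$, then
\begin{equation}\label{pinsker}
\big(\E\,\varphi(U,V)-\E\,\varphi(U,V')\big)^2\le2\,\Inf(U;V).
\end{equation}

We will read a sequence from a random starting point, and keep track of the
residues of that point. Let $\widehat\Z$ be the compact group of profinite
integers. An element $Y$ of $\widehat\Z$ is a compatible choice of residues
$Y\bmod d$, one for each $d\ge1$.

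\begin{definition}[$C$-model]
A $C$-model is a random pair $(X,Y)$, where $X=(X_j)_{j\ge0}$ is a $\pm1$
sequence and $Y\in\widehat\Z$, such that:
\begin{itemize}
\item[(a)] $((X_{j+1})_{j\ge0},Y+1)$ has the same law as $(X,Y)$;
\item[(b)] for all $d\ge1$ and $t\ge0$, the law of $(X_{t+dj})_{j\ge0}$
conditioned on $d\mid Y+t$ is the unconditioned law of $X$;
\item[(c)] $|X_0+\dots+X_{N-1}|\le2C$ almost surely, for all $N\ge1$.
\end{itemize}
\end{definition}

By (a), the residue $Y\bmod d$ is uniform, so the event in (b) has probability
$1/d$.

\begin{lemma}\label{model}
If an infinite $\pm1$ sequence $x$ has $disc(x)\le C$, then a $C$-model exists.
\end{lemma}

\begin{proof}
Given $K\ge2$, choose $n\in\{1,\dots,K\}$ with probability proportional to
$1/n$. Independently, let $D=\prod_{p\le K}p^{a_p}$, where the exponents are
independent and uniform in $\{0,\dots,K-1\}$. Put
\[
X_j=x_{D(n+j)},\qquad Y=n .
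\]
These pairs lie in a compact metrizable space, so their laws converge weakly
along some sequence $K\to\infty$. An event that depends on finitely many $X_j$
and finitely many residues of $Y$ is both open and closed, so its probability
converges. Such events determine the limit law. We check the three properties
for this limit.

The total variation distance between the laws of $n$ and $n+1$ is
$(\sum_{i\le K}1/i)^{-1}$, which tends to $0$. This gives (a).

By (a), it suffices to prove (b) for $t=0$. Fix $d$, condition on $d\mid n$,
and write $n=dn'$. Then $X_{dj}=x_{(dD)(n'+j)}$, and $n'$ is independent of $D$.
The law of $n'$ is the original law of $n$ conditioned on $n\le K/d$, an event
of probability $1-o(1)$. Multiplication by $d$ shifts a fixed number of the
exponents $a_p$ by fixed amounts, so the laws of $dD$ and $D$ are at distance
$O_d(1/K)$. Hence the law of $(dD,n')$ is at distance $o(1)$ from the original
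law of $(D,n)$, and (b) follows.

Finally, $X_0+\dots+X_{N-1}=\sum_{i<n+N}x_{iD}-\sum_{i<n}x_{iD}$ for every $K$,
which gives (c). \qed
\end{proof}

In the next two sections, $(X,Y)$ is a fixed $C$-model and
$c(h)=\E X_0X_{|h|}$. By (a), $\E X_jX_k=c(j-k)$, so $c$ is positive definite
with $c(0)=1$. By Herglotz's theorem, such a function has the form
$c(h)=\int e(h\beta)\,d\sigma(\beta)$ for a probability measure $\sigma$ on
$\T$, called the spectral measure. Expanding the square shows that, for complex
coefficients $a_j$,
\begin{equation}\label{spectral}
\E\Big|\sum_{j=0}^{N-1}a_jX_j\Big|^2
=\int\Big|\sum_{j=0}^{N-1}a_je(j\beta)\Big|^2d\sigma(\beta).
\end{equation}

\section{Spectral Atoms}
\label{atoms}
In this section, we show that $w(\theta)=\sigma(\{\theta\})^{1/2}$ vanishes
identically. The main point is that an atom at $1/q$ would create atoms at
$1/q^2,1/q^3,\dots$ that are too heavy for the sums of $X$ to stay bounded. We
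begin with two relations between the atoms.

\begin{lemma}\label{relations}
For all $\theta\in\T$ and $d\ge1$,
\begin{gather}
\sum_p\frac{(w(p\theta)-w(\theta))^2}{p-1}\le1,\label{bessel}\\
w(d\theta)\le\sum_{b=0}^{d-1}w(\theta+b/d).\label{triangle}
\end{gather}
\end{lemma}

\begin{proof}
Let $N\to\infty$ through the factorials, so that any fixed $d$ eventually
divides $N$. Write $\|Z\|=(\E|Z|^2)^{1/2}$ and define
\[
A_d(\theta)=\frac1N\sum_{j=0}^{N-1}d\,\mathbf{1}_{d\mid Y+j}\,X_j\,e(-j\theta).
\]
Condition on the unique $t\in\{0,\dots,d-1\}$ with $d\mid Y+t$. By (b),
\eqref{spectral} and dominated convergence,
\begin{equation}\label{limit}
\|A_d(\theta)\|^2
=\int\Big|\frac dN\sum_{k=0}^{N/d-1}e\big(k(\beta-d\theta)\big)\Big|^2d\sigma(\beta)
\ \longrightarrow\ w(d\theta)^2 .
\end{equation}

Fix a finite set $P$ of primes and an outcome of $(X,Y)$. For $p\in P$,
consider the function $u_p(j)=p\,\mathbf{1}_{p\mid Y+j}-1$ on
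$\{0,\dots,N-1\}$, with the uniform probability measure. For large $N$, it has
mean $0$ and mean square $p-1$, and the $u_p$ are orthogonal by the Chinese
remainder theorem. The inner product of $j\mapsto X_je(-j\theta)$ with $u_p$ is
$A_p(\theta)-A_1(\theta)$. Bessel's inequality therefore gives
\[
\sum_{p\in P}\frac{|A_p(\theta)-A_1(\theta)|^2}{p-1}\le1 .
\]
Take expectations, use $\|A_p-A_1\|\ge\big|\|A_p\|-\|A_1\|\big|$, and apply
\eqref{limit}. Since $P$ is arbitrary, we obtain \eqref{bessel}.

Next, the identity $d\,\mathbf{1}_{d\mid Y+j}=\sum_{b=0}^{d-1}e(-b(Y+j)/d)$
gives
\[
A_d(\theta)=\sum_{b=0}^{d-1}e(-bY/d)\,A_1(\theta+b/d).
\]
The triangle inequality and \eqref{limit} now yield \eqref{triangle}. \qed
\end{proof}

\begin{lemma}\label{noatoms}
The measure $\sigma$ has no atoms.
\end{lemma}

\begin{proof}
If $\theta$ is irrational, the points $p\theta$ are distinct. Hence
$\sum_pw(p\theta)^2\le1$ and $w(p\theta)\to0$. Since $\sum_p1/p$ diverges,
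\eqref{bessel} forces $w(\theta)=0$.

We turn to the rational points. By (c) and \eqref{spectral}, for all $N\ge1$
and $Q\ge2$,
\[
N^2w(0)^2+\sum_{q=2}^{Q}w(1/q)^2\,\frac{\sin^2(\pi N/q)}{\sin^2(\pi/q)}\le4C^2 .
\]
In particular $w(0)=0$. Averaging over $1\le N\le Q!$ replaces each numerator
by $1/2$. As $\sin(\pi/q)\le\pi/q$, we get
$\sum_{q\ge2}q^2w(1/q)^2\le8\pi^2C^2$, and therefore
\begin{equation}\label{decay}
q\,w(1/q)\to0\qquad\text{as }q\to\infty .
\end{equation}

Let $q\ge2$ and $\gcd(a,q)=1$. In \eqref{bessel} with $\theta=1/q$, all primes
$p\equiv a\bmod q$ have the same numerator $(w(a/q)-w(1/q))^2$. By Dirichlet's
theorem, it must be zero. Thus the value of $w$ at a reduced fraction depends
only on the denominator.

Now fix $q\ge2$ and apply \eqref{triangle} with $d=q^k$ and $\theta=1/q^{k+1}$.
Every fraction $\theta+b/d=(1+bq)/q^{k+1}$ is reduced, so
\[
w(1/q)\le q^k\,w(1/q^{k+1}).
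\]
By \eqref{decay}, the right side tends to $0$ as $k\to\infty$. Hence $w$
vanishes at $1/q$, and so at every reduced fraction with denominator $q$. \qed
\end{proof}

\section{Prime Dilations}
\label{dilations}
In this section, we fix $h\ge1$ and estimate $c(ph)$ in two ways. For most
primes $p$, it turns out to be close both to $c(h)$ and to $0$.

For the first estimate, a gap between $c(ph)$ and $c(h)$ means that $Y\bmod p$
carries information about a block of $O_h(p)$ terms of $X$. This cannot happen
too often, because each term has entropy at most $\log2$.

\begin{lemma}\label{entropy}
We have $\displaystyle\sum_p\frac{(c(ph)-c(h))^2}{p}\le4(h+1)\log2$.
\end{lemma}

\begin{proof}
Define $T_p\in\{0,\dots,p-1\}$ by $p\mid Y+T_p$. By the Chinese remainder
theorem, the $T_p$ are uniform and independent. Let $R_p$ be the list of the
$T_q$ for primes $q<p$. Let $B_N=(X_0,\dots,X_{N-1})$, and let $N_p$ be the
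power of $2$ with $(h+1)p\le N_p<2(h+1)p$. Put
\[
I_p=\Inf(B_{N_p};T_p),\qquad
\eta_p=\frac{\Ent(B_{N_p}\mid R_p)}{N_p}\in[0,\log2].
\]

Consider $\varphi(B_{N_p},t)=X_tX_{t+ph}$ for $0\le t<p$. When $t=T_p$, its
expectation is $c(h)$ by (b). When $t$ is independent of $X$, its expectation
is $c(ph)$ by (a). So \eqref{pinsker} gives
\begin{equation}\label{gap}
(c(ph)-c(h))^2\le2I_p .
\end{equation}

Replacing $Y$ by $Y+N$ only permutes the possible values of $R_p$. By (a), the
two halves of $B_{2N}$ therefore have the same entropy given $R_p$, and
\begin{equation}\label{doubling}
\Ent(B_{2N}\mid R_p)\le2\,\Ent(B_N\mid R_p)\qquad\text{for all $N$ and $p$}.
\end{equation}
Let $p'$ be the prime after $p$, so that $R_{p'}=(R_p,T_p)$, and write
$B=B_{N_p}$. As $N_{p'}$ is obtained from $N_p$ by zero or more doublings,
\eqref{doubling} for $p'$ gives $N_p\eta_{p'}\le\Ent(B\mid R_p,T_p)$. Hence
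\begin{align*}
N_p(\eta_p-\eta_{p'})&\ge\Ent(B\mid R_p)-\Ent(B\mid R_p,T_p)\\
&=\Ent(T_p\mid R_p)-\Ent(T_p\mid R_p,B)\\
&\ge\Ent(T_p)-\Ent(T_p\mid B)=I_p,
\end{align*}
where the last line uses the independence of $T_p$ and $R_p$. Dividing by $N_p$
and telescoping gives $\sum_pI_p/N_p\le\log2$. Together with \eqref{gap} and
$N_p<2(h+1)p$, this proves the lemma. \qed
\end{proof}

The second estimate uses only the absence of atoms.

\begin{lemma}\label{wiener}
As $K\to\infty$, we have
$\displaystyle\sum_{p\le2^K}\frac{c(ph)^2}{p}=o(\log K)$.
\end{lemma}

\begin{proof}
For real $y\ge1$ and $\beta\in\T$, let
\[
g(y,\beta)=\sum_{m\ge1}(1-m/y)_+\cos(2\pi m\beta).
\]
Clearly $|g(y,\beta)|\le y$. We also have Fej\'er's inequality
$g(y,\beta)\ge-1/2$. Indeed,
$y(1+2g(y,\beta))=\sum_{m\in\Z}(y-|m|)_+e(m\beta)$ equals
$|\sum_{j=1}^ye(j\beta)|^2$ when $y$ is an integer, and is affine in $y$ between
consecutive integers.

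Fix $\alpha\in\T\setminus\{0\}$ and let $z\to\infty$ through the integers.
Collecting the terms with $md=n$ gives
\begin{equation}\label{chebyshev}
\sum_{d\le z}\Lambda(d)\,g(z/d,d\alpha)
=\sum_{n\le z}(1-n/z)(\log n)\cos(2\pi n\alpha)=O_\alpha(\log z).
\end{equation}
The last step is summation by parts: the partial sums of $\cos(2\pi n\alpha)$
are bounded, and the weight $(1-n/z)\log n$ has maximum and total variation
$O(\log z)$.

Fix $0<\varepsilon\le1/4$ and define
\[
G_z(\alpha)=\frac1z\sum_{\varepsilon z<d\le z}\Lambda(d)\,g(z/d,d\alpha).
\]
Chebyshev's bound gives $|G_z|\le\kappa/\varepsilon$ on all of $\T$. Since
$g\ge-1/2$, it also shows that the terms with $d\le\varepsilon z$ contribute at
least $-\kappa\varepsilon z/2$ to the left side of \eqref{chebyshev}. Therefore
\begin{equation}\label{onesided}
\limsup_{z\to\infty}G_z(\alpha)\le\kappa\varepsilon/2
\qquad\text{for every }\alpha\ne0 .
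\end{equation}

Now take $\alpha=h(\theta-\theta')$, where $\theta$ and $\theta'$ are
independent with law $\sigma$. By Lemma~\ref{noatoms}, $\alpha\ne0$ almost
surely. Fatou's lemma, applied to $\kappa/\varepsilon-G_z$, turns
\eqref{onesided} into $\limsup_z\E\,G_z(\alpha)\le\kappa\varepsilon/2$. On the
other hand, $\E\cos(2\pi n\alpha)=c(nh)^2$ for every $n$, so
\begin{align*}
\E\,G_z(\alpha)
&=\frac1z\sum_{\varepsilon z<d\le z}\Lambda(d)\sum_{m\ge1}(1-md/z)_+\,c(mdh)^2\\
&\ge\frac1{2z}\sum_{z/4<p\le z/2}c(ph)^2\log p .
\end{align*}
Here all the terms are nonnegative, and we kept those with $m=1$ and $d$ a
prime in $(z/4,z/2]$. Since $\varepsilon$ is arbitrary, the last sum over $p$
is $o(z)$. Taking $z=2^{k+2}$, we obtain
\[
\sum_{2^k<p\le2^{k+1}}\frac{c(ph)^2}{p}=o(1/k).
\]
Summing over $k<K$ completes the proof. \qed
\end{proof}

\section{Results}
\label{results}
We now combine the two estimates.

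\begin{theorem}\label{main}
For every integer $C\ge1$, all sufficiently long $\pm1$ sequences have
discrepancy greater than $C$. Thus
$\mathcal{E}_2(C)\le\mathcal{E}_1(C)<\infty$, and Conjectures~\ref{conj1}
and~\ref{conj2} hold.
\end{theorem}

\begin{proof}
Suppose that there are arbitrarily long sequences of discrepancy at most $C$.
Their prefixes have the same property, so K\"onig's lemma provides an infinite
such sequence. Lemma~\ref{model} then provides a $C$-model. For each $h\ge1$,
Lemmas~\ref{entropy} and~\ref{wiener} give
\[
c(h)^2\sum_{p\le2^K}\frac1p
\le2\sum_{p\le2^K}\frac{(c(ph)-c(h))^2}{p}+2\sum_{p\le2^K}\frac{c(ph)^2}{p}
=o(\log K).
\]
By Euler's bound, the sum on the left is at least $\log K-O(1)$, so $c(h)=0$.
It follows that $\E(X_0+\dots+X_{N-1})^2=N$ for every $N$. This contradicts (c)
as soon as $N>4C^2$. \qed
\end{proof}

For completeness, we recall the known lower bound. It comes from the improved
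Walters sequence, which is also used in \cite{lebras}; see \cite{bcc} for
sequences of this kind.

\begin{proposition}\label{lower}
For every integer $C\ge1$, we have $\mathcal{E}_2(C)\ge(9^{C+1}-1)/8$.
\end{proposition}

\begin{proof}
Let $\chi(m)\in\{-1,0,1\}$ be congruent to $m$ modulo $3$. Setting
$x_{3^km}=(-1)^k\chi(m)$ for $3\nmid m$ defines a CMS, and
\[
\sum_{i\le n}x_i=\sum_{k\ge0}(-1)^k\sum_{m\le n/3^k}\chi(m).
\]
The inner sum is $1$ if the digit of $3^k$ in the ternary expansion of $n$ is
$1$, and is $0$ otherwise. A partial sum can thus exceed $C$ in absolute value
only if $n$ has at least $C+1$ digits equal to $1$ in positions of the same
parity. This requires $n\ge1+9+\dots+9^C$. Since
$\sum_{i\le n}x_{id}=x_d\sum_{i\le n}x_i$, every shorter prefix has discrepancy
at most $C$. \qed
\end{proof}

In the case studied in \cite{lebras}, we obtain
$820\le\mathcal{E}_2(3)<\infty$.

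\section{Conclusions}
\label{conclusions}
We have given a proof, short enough to check by hand, that $\pm1$ sequences of
discrepancy at most $C$ have bounded length. It applies in particular to CMSs
of discrepancy at most $3$. The simplification comes from using the bound on
the sums twice: first to remove the atoms of the spectral measure, and then to
reach the contradiction. Because the argument passes to a limit, it gives no
numerical upper bound as written. Both halves of the equality
$\mathcal{E}_2(3)=127{,}646$ still rest on the computations of
\cite{lebras,konev}.

\end{document}
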